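\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,mdframed}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\barx}{\overline{\mathbf{x}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
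\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}

\title{One potential inequality suffices for Adam\\ with model exponential moving average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahn and Cutkosky showed that clipped Adam, combined with an exponential moving average (EMA) of its iterates, attains the optimal rate for nonsmooth nonconvex stochastic optimization. We give a short, self-contained proof of their global and coordinate-wise guarantees, for the same algorithm, assumptions and parameters. The proof telescopes a one-step inequality for an explicit function of Adam's two buffers, and the inequality comes from expanding a square. No regret bound or online-to-nonconvex conversion is needed. Our constants are smaller than those the original argument delivers. We also show that one constant in the printed statement needs a small correction when the tuning parameter is very large; no rate is affected.
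\end{abstract}

\section{Introduction}
\label{sec:intro}

To minimize a loss $F:\R^d\to\R$ from stochastic gradients, {\bf Adam} \citep{kingma2015} keeps two numbers for each coordinate: a discounted sum $m$ of past gradients, and the square root $v$ of a discounted sum of their squares. Its clipped version moves that coordinate along
\begin{align*}
z=-D\,\frac{m}{\max\{|m|,v\}}\,,
\end{align*}
where $D>0$ is the learning rate. The {\bf model exponential moving average} (EMA) leaves the iteration alone and reports a discounted average of the iterates.

\citet[Theorems 11 and 18]{ahn2024adam} proved that this combination, with randomly scaled steps, is optimal for nonsmooth nonconvex problems and adapts to the scale of each coordinate. This paper gives an elementary proof of their result.

\begin{mdframed}
\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Clipped Adam with model EMA finds a $(\lambda,\eps)$-stationary point within $O(\lambda^{1/2}\eps^{-7/2}+\eps^{-3})$ iterations. This holds in the $L_2$ norm for the globally normalized update, and in the $L_1$ norm for the coordinate-wise update.
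\end{theorem}
\end{mdframed}

The idea is to treat the loss as a potential energy and to add a kinetic energy $H(m,v)$ whose derivative in $m$ is the clipped ratio above. When a new gradient arrives, the linear part of the change in $D\cdot H$ cancels the expected change in $F$. We show that the remaining change in $H$ is at most twice the increase in $v$, however large the gradient (Section~\ref{sec:potential}). Discounting then acts as friction and removes energy in proportion to $|m|$. Since $F$ is bounded below, the momentum must be small on average, and this certifies that the EMA is stationary (Section~\ref{sec:telescope}).

\subsection{Related work}
\label{sec:related}

The proof of \citet{ahn2024adam} builds on the online-to-nonconvex conversion of \citet{cutkosky2023}, and has three main parts. A conversion lemma introduces a comparator for every time and bounds the averaged gradients by a sum of discounted regrets; it is proved once for each norm. A regret bound for scale-free Follow-the-Regularized-Leader (FTRL) is imported from \citet{orabona2018} and \citet[Theorem A.1]{ahn2024understanding}. A variance bound is imported from \citet[Lemma 3.2]{zhang2024random}. Here the first two parts are replaced by Lemma~\ref{lem:step} and one telescoping sum, and the third by the triangle inequality.

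The later analyses that we know keep the route through regret. \citet{ahn2025general} give a general conversion and a sharper variance lemma for a nonuniform output index. \citet{nguyen2025} and \citet{xie2026} treat other discounting factors, while \citet{liu2026} and \citet{pang2026} study unclipped Adam and heavy-tailed noise. Closest in technique are \citet{jiang2026} and \citet{li2026}, who bound the regret of matrix optimizers with smoothed-norm potentials and then apply a conversion lemma.

Several of our ingredients are borrowed. Lemma~\ref{lem:exp} and the distribution that certifies stationarity are due to \citet{zhang2024random}, and we estimate the gradient noise as \citet{ahn2024adam} do. Up to an additive $v/2$, our $H$ is the Huber function, the convex conjugate of the FTRL regularizer. Such conjugates are standard potentials in online learning \citep{abernethy2014,orabona2018}. Seeking a one-step inequality in a sum and a sum of squares is Burkholder's method; see \citet{beiglbock2015} and \citet{foster2018}. Lyapunov functions of the form ``loss plus kinetic energy'' are familiar in smooth optimization \citep{zhang2020clipping,chen2024lion}. What we add is Lemma~\ref{lem:step} with its short proof, and its direct use on the loss.

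\section{Setting for blockwise nonsmooth optimization}
\label{sec:setting}

We write $\norm{\cdot}$ for the $L_2$ norm. To handle both updates at once, split the coordinates into $k$ blocks, let $\bx[i]$ be the $i$-th block of $\bx$, and put $\norm{\bx}_*\coloneqq\sum_{i=1}^k\norm{\bx[i]}$. The {\bf global} case is $k=1$, where $\norm{\cdot}_*$ is the $L_2$ norm. The {\bf coordinate-wise} case is $k=d$, where it is the $L_1$ norm. In these two cases, the assumption, definition and algorithm below are those of \citet{ahn2024adam}.

\begin{assumption}\label{assump}
The function $F:\R^d\to\R$ is differentiable, and the following hold.
\begin{itemize}
\item {\bf Finite gap.} $\Delta\coloneqq F(\bx_0)-\inf F<\infty$.
\item {\bf Well-behavedness.} $F(\by)-F(\bx)=\int_0^1\inp{\nabla F(\bx+u(\by-\bx))}{\by-\bx}\mathrm{d}u$ for all $\bx,\by$.
\item {\bf Lipschitzness.} $\norm{\nabla F(\bx)[i]}\le G_i$ for all $\bx$ and $i$.
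\item {\bf Noise.} A query at $\bx$ uses fresh randomness and returns $\bg$ with $\E\bg=\nabla F(\bx)$ and $\E\norm{\bg[i]-\nabla F(\bx)[i]}^2\le\sigma_i^2$ for all $i$.
\end{itemize}
We set $S\coloneqq\sum_{i=1}^k(G_i+\sigma_i)$.
\end{assumption}

\begin{definition}[{\bf $(\lambda,\eps)$-stationary point}]\label{def:station}
A point $\bx$ is $(\lambda,\eps)$-stationary if
\begin{align*}
\norm{\nabla F(\bx)}_*^{[\lambda]}\coloneqq\inf_{\by}\left\{\norm{\E\nabla F(\by)}_*+\lambda\,\E\norm{\by-\bx}^2\right\}\le\eps\,,
\end{align*}
where the infimum is over random vectors $\by$ with mean $\bx$.
\end{definition}

\begin{algorithm}[H]
\caption{{\bf Clipped Adam with model EMA}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\bx_0\in\R^d$, $\beta\in(0,1)$, $D>0$, $T\in\mathbb{N}$. Set $\bmo_0=\mathbf 0$ and $v_{0,i}=0$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE $\bz_t[i]\gets-D\,\bmo_{t-1}[i]\big/\max\{\norm{\bmo_{t-1}[i]},v_{t-1,i}\}$ for each block $i$, with $\mathbf 0/0\coloneqq\mathbf 0$
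\STATE $\bx_t\gets\bx_{t-1}+\alpha_t\bz_t$, where $\alpha_t$ is a fresh exponential variable of mean $1$
\STATE Query a stochastic gradient $\bg_t$ at $\bx_t$
\STATE $\bmo_t\gets\beta\bmo_{t-1}+\bg_t$, and $v_{t,i}\gets(\beta^2v_{t-1,i}^2+\norm{\bg_t[i]}^2)^{1/2}$ for each block $i$
\STATE $\barx_t\gets\frac{1-\beta}{1-\beta^t}\sum_{s=1}^t\beta^{t-s}\bx_s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Clipping $D\bmo/v$ to the ball of radius $D$ gives $D\bmo/\max\{\norm{\bmo},v\}$. Hence $\bz_t$ is the update that \citet{ahn2024adam} call \textsc{$\beta$-FTRL} when $k=1$, and \textsc{clipped-Adam} when $k=d$.

\section{Kinetic energy: a one-step inequality}
\label{sec:potential}

This section is deterministic and concerns a single block. For a vector $\bmo$ and a number $v\ge0$, let $r\coloneqq\max\{\norm{\bmo},v\}$ and
\begin{align*}
\boxed{\ \bw(\bmo,v)\coloneqq\frac{\bmo}{r}\,,\qquad H(\bmo,v)\coloneqq\frac{\norm{\bmo}^2+r^2}{2r}\,,\ }
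\end{align*}
both being zero if $r=0$. Clearly $\norm{\bw}\le1$ and $H(\bmo,v)\ge\norm{\bmo}$. The function $s\mapsto\norm{\bmo}^2/s+s$ decreases up to $s=\norm{\bmo}$ and increases afterwards, so $r$ minimizes it over $s\ge v$. That is,
\begin{align}\label{eq:min}
2s\,H(\bmo,v)\le\norm{\bmo}^2+s^2\qquad\text{for every }s\ge v\,.
\end{align}

\begin{mdframed}
\begin{lemma}[{\bf One-step inequality}]\label{lem:step}
For all vectors $\bmo,\bg$ and all $v\ge0$ and $v'\ge(v^2+\norm{\bg}^2)^{1/2}$,
\begin{align*}
H(\bmo+\bg,v')\le H(\bmo,v)+\inp{\bg}{\bw(\bmo,v)}+2(v'-v)\,.
\end{align*}
\end{lemma}
\end{mdframed}

\begin{proof}
Let $r$ and $\bw$ belong to $(\bmo,v)$. Put $B\coloneqq H(\bmo,v)+\inp{\bg}{\bw}$, $a\coloneqq v'-v\ge0$ and $s\coloneqq r+a\ge v'$. We may assume $s>0$, since otherwise every term vanishes. We have
\begin{align*}
\norm{\bg}^2\le a(v'+v)\le a(s+r)=s^2-r^2\,,\qquad
B\ge(r-\norm{\bg})\norm{\bw}\ge-a\,,
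\end{align*}
where the second bound uses $H(\bmo,v)\ge\norm{\bmo}=r\norm{\bw}$ and $\norm{\bg}\le s$. Apply \eqref{eq:min} at $(\bmo+\bg,v')$ and expand the square:
\begin{align*}
2s\,H(\bmo+\bg,v')&\le\norm{\bmo+\bg}^2+s^2=2rB+\norm{\bg}^2+s^2-r^2\\
&\le2rB+2a(s+r)=2s(B+2a)-2a(B+a)\le2s(B+2a)\,.\qedhere
\end{align*}
\end{proof}

\section{Telescoping the energy leads to stationarity}
\label{sec:telescope}

Throughout this section, Assumption~\ref{assump} holds and Algorithm~\ref{alg} is run with arbitrary $\beta$, $D$ and $T$. For each $t$, let $\by_t\coloneqq\bx_{t-J}$, where the lag $J$ is independent of the run and
\begin{align*}
\mathbb P(J=j)=\frac{(1-\beta)\beta^j}{1-\beta^t}\,,\qquad j=0,\dots,t-1\,.
\end{align*}
We write $\E_J$ for the average over $J$ alone, and put $\ba_t\coloneqq\E_J\nabla F(\by_t)$. Since $\E_J\by_t=\barx_t$, Definition~\ref{def:station} gives
\begin{align}\label{eq:witness}
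\norm{\nabla F(\barx_t)}_*^{[\lambda]}\le\norm{\ba_t}_*+\lambda\,\E_J\norm{\by_t-\barx_t}^2\,.
\end{align}
We bound the two terms in turn.

\subsection{The averaged gradient}

The random scaling makes the linearization of $F$ exact in expectation.

\begin{lemma}[{\citealp[Lemma 3.1]{zhang2024random}}]\label{lem:exp}
$\E[F(\bx_t)-F(\bx_{t-1})]=\E\inp{\bg_t}{\bz_t}$.
\end{lemma}

\begin{proof}
Condition on the first $t-1$ rounds. This fixes the bounded function $\varphi(u)\coloneqq\inp{\nabla F(\bx_{t-1}+u\bz_t)}{\bz_t}$. The tail and the density of $\alpha_t$ both equal $e^{-u}$, so by Fubini's theorem and unbiasedness,
\begin{align*}
\E[F(\bx_t)-F(\bx_{t-1})]=\E\int_0^{\alpha_t}\varphi(u)\,\mathrm du=\int_0^\infty e^{-u}\varphi(u)\,\mathrm du=\E\varphi(\alpha_t)&=\E\inp{\bg_t}{\bz_t}\,.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[{\bf Gradient bound}]\label{lem:grad}
$\displaystyle\frac1T\sum_{t=1}^T\E\norm{\ba_t}_*\le\frac{\Delta}{DT}+3S\sqrt{1-\beta}+\frac{3S}{(1-\beta)T}$.
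\end{lemma}

\begin{proof}
Let $\Phi_t\coloneqq\sum_i\big(H(\bmo_t[i],v_{t,i})-2v_{t,i}\big)$, so that $\Phi_0=0$. Multiplying $(\bmo,v)$ by $\beta$ multiplies $H$ by $\beta$ and does not change $\bw$. Thus Lemma~\ref{lem:step}, applied at $(\beta\bmo_{t-1}[i],\beta v_{t-1,i})$ and summed over the blocks, gives
\begin{align}\label{eq:drift}
\Phi_t\le\beta\Phi_{t-1}-\inp{\bg_t}{\bz_t}/D\,.
\end{align}
Take expectations and sum over $t$. By Lemma~\ref{lem:exp} the inner products telescope, and
\begin{align}\label{eq:sum}
(1-\beta)\sum_{t=1}^T\E\Phi_t\le\frac{\Delta}{D}-\beta\,\E\Phi_T\,.
\end{align}

It remains to compare $\ba_t$ with $\Phi_t$. The noise $\be_t\coloneqq\sum_{s=1}^t\beta^{t-s}(\bg_s-\nabla F(\bx_s))$ is a sum of martingale differences, so $\E\norm{\be_t[i]}^2\le\sigma_i^2/(1-\beta^2)$. Also $\E v_{t,i}^2\le(G_i^2+\sigma_i^2)/(1-\beta^2)$. By Jensen's inequality, both $\E\norm{\be_t}_*$ and $\E\sum_iv_{t,i}$ are at most $R\coloneqq S/\sqrt{1-\beta}$. Since $H(\bmo,v)\ge\norm{\bmo}$, it follows that
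\begin{align*}
\E\Phi_t\ge\E\norm{\bmo_t}_*-2R\ge-2R\,.
\end{align*}
By definition, $\ba_t=(1-\beta)(\bmo_t-\be_t)+\beta^t\ba_t$, and $\norm{\ba_t}_*\le S$. Hence $\E\norm{\ba_t}_*\le(1-\beta)(\E\Phi_t+3R)+\beta^tS$. Summing and using \eqref{eq:sum},
\begin{align*}
\sum_{t=1}^T\E\norm{\ba_t}_*\le\frac{\Delta}{D}+2R+3(1-\beta)RT+\frac{S}{1-\beta}\,.
\end{align*}
Bound $2R$ by $2S/(1-\beta)$ and divide by $T$.
\end{proof}

\subsection{The variance}

\begin{lemma}[{\bf Variance bound}]\label{lem:var}
For every $t$, we have $\E\norm{\by_t-\barx_t}^2\le2kD^2/(1-\beta)^2$.
\end{lemma}

\begin{proof}
Every increment has $\norm{\bz_s}\le\sqrt kD$, so $\norm{\bx_t-\bx_{t-j}}\le\sqrt kD\,(\alpha_{t-j+1}+\dots+\alpha_t)$. The sum in parentheses has second moment $j(j+1)$. As the mean minimizes the mean squared distance,
\begin{align*}
\E\norm{\by_t-\barx_t}^2\le\E\norm{\by_t-\bx_t}^2\le kD^2\,\E[J(J+1)]\le kD^2\sum_{j\ge0}(1-\beta)\beta^jj(j+1)=\frac{2\beta kD^2}{(1-\beta)^2}\,.
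\end{align*}
The last inequality holds because $J$ is a geometric variable conditioned to be less than $t$, and this conditioning can only lower the mean of an increasing function.
\end{proof}

\section{Global and coordinate-wise guarantees of clipped Adam}
\label{sec:main}

Substituting Lemmas~\ref{lem:grad} and~\ref{lem:var} into \eqref{eq:witness} gives the main theorem. The arithmetic is in Appendix~\ref{app:main}.

\begin{mdframed}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{assump} hold, and let $\lambda,C>0$ and $0<\eps<10C$. Set
\begin{align*}
\beta=1-\left(\frac{\eps}{10C}\right)^2,\quad D=\frac{(1-\beta)\eps^{1/2}}{4k^{1/2}\lambda^{1/2}}\,,\quad T_0=\frac1{1-\beta}\max\left\{\frac{4\Delta k^{1/2}\lambda^{1/2}}{\eps^{3/2}},\ \frac{12C}{\eps}\right\}.
\end{align*}
For every integer $T\ge T_0$, Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:main}
\frac1T\sum_{t=1}^T\E\norm{\nabla F(\barx_t)}_*^{[\lambda]}\le\left(\frac{T_0}{T}+\frac18+\frac{11}{20}\cdot\frac SC\right)\eps\,.
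\end{align}
The right side is always at most $(\frac98+\frac SC)\eps$. It is at most $(1+\frac SC)\eps$ if $C\le3S$, and also for every $C$ if $T\ge\frac87T_0$.
\end{theorem}
\end{mdframed}

The condition $\eps<10C$ only says that $\beta>0$. The case $k=1$, with $S=G+\sigma$, is Theorem 11 of \citet{ahn2024adam}. The case $k=d$, with $S=\norm{\boldsymbol G+\boldsymbol\sigma}_1$, is their Theorem 18. Section~\ref{sec:constant} compares the constants.

\subsection{Iteration complexity}

Taking $C=S$ and replacing $\eps$ by $\eps/2$ recovers their Corollaries 12 and 19.

\begin{corollary}
For $0<\eps\le S$, a uniformly chosen model EMA $\barx_t$ is $(\lambda,\eps)$-stationary in expectation after
\begin{align*}
O\left(\max\left\{\frac{S^2\Delta k^{1/2}\lambda^{1/2}}{\eps^{7/2}},\ \frac{S^3}{\eps^3}\right\}\right)
\end{align*}
iterations.
\end{corollary}

For $k=1$, the first term is the rate shown to be optimal by \citet[Corollary 5.1]{zhang2024random}. Since the complexities are unchanged, so are the consequences that \citet{ahn2024adam} draw for smooth losses and for heterogeneous coordinates.

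\subsection{The leading constant}
\label{sec:constant}

\citet{ahn2024adam} state the bound $(1+S/C)\eps$ for $T=T_0$ and every $C>0$. Their proof spends this whole amount on the first term of \eqref{eq:witness}, and their variance bound adds $\frac34\eps$. What it establishes is therefore $(\frac74+\frac SC)\eps$, and \eqref{eq:main} is smaller for every choice of parameters.

Theorem~\ref{thm:main} gives the printed bound itself when $C\le3S$, which includes the optimal tuning. It does not give it for all $C$ at $T=T_0$, because that statement is false.

\begin{proposition}\label{prop:counter}
Let $d=k=1$, $\eps=1$, $\lambda=9/16$, $G_1=3$ and $\sigma_1=1$. For every sufficiently large integer $C$, there is an instance of Assumption~\ref{assump} for which $T_0$ is an integer and the left side of \eqref{eq:main} at $T=T_0$ exceeds $(1+S/C)\eps$.
\end{proposition}

The example is in Appendix~\ref{app:counter}. It plays no part in the proof of Theorem~\ref{thm:main}.

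\section{Discussion}
\label{sec:discussion}

The proof isolates what each component of the algorithm does.

\begin{itemize}
\item {\bf Adaptive learning rates.} The usual stability term of FTRL is of order $\norm{\bg}^2/v$. Its denominator does not contain the current gradient, so it can be arbitrarily large, and this is what makes scale-free FTRL delicate. The test value $s=r+(v'-v)$ in \eqref{eq:min} lets the denominator grow with the gradient, so this term never appears.

\item {\bf Discounted regret.} The regret bound becomes a by-product. For $k=1$, unrolling \eqref{eq:drift} gives $\sum_{s\le t}\beta^{t-s}\inp{\bg_s}{\bz_s}+D\norm{\bmo_t}\le2Dv_{t,1}$. This is Theorem 9 of \citet{ahn2024adam} with $2$ in place of $4$. The scalar gradients $g_1\downarrow0$, $g_2=-1$ show that $2$ is best possible.

\item {\bf Discounting factors.} Lemma~\ref{lem:step} needs only a lower bound on $v'$. So the factor $\beta^2$ in the update of $v_{t,i}$ may be replaced by any $\beta_2\in[\beta^2,1)$. Only the estimate of $\E v_{t,i}^2$ changes, and Theorem~\ref{thm:main} holds with $S$ multiplied by $\max\{1,\sqrt{(1-\beta)/(1-\beta_2)}\}$. \citet{xie2026} also reach some $\beta_2<\beta^2$, assuming bounded stochastic gradients and a stabilizing constant in the denominator.

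\item {\bf Clipping and model EMA.} Clipping bounds the speed of the iterates, which is all that Lemma~\ref{lem:var} uses. The EMA is the mean of the distribution whose averaged gradient the momentum estimates.
\end{itemize}

The argument is specific to this update, whereas the conversion framework applies to any online learner. Like the original, it relies on clipping and random scaling. It would be interesting to know whether another choice of $H$ improves the rate of \citet{liu2026} for unclipped Adam.

\appendix

\section{Proof of the main theorem (Theorem~\ref{thm:main})}
\label{app:main}

By \eqref{eq:witness} and Lemmas~\ref{lem:grad} and~\ref{lem:var}, the left side of \eqref{eq:main} is at most
\begin{align*}
\frac{\Delta}{DT}+\frac{2\lambda kD^2}{(1-\beta)^2}+3S\sqrt{1-\beta}+\frac{3S}{(1-\beta)T}
\ \le\ \frac{T_0}{T}\,\eps+\frac\eps8+\frac{3S\eps}{10C}+\frac{S\eps}{4C}\,,
\end{align*}
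term by term. This is \eqref{eq:main}. If $C\le3S$, then $\frac18\le\frac9{20}\cdot\frac SC$. If $T\ge\frac87T_0$, then $\frac{T_0}T+\frac18\le1$. In either case the bound is at most $(1+S/C)\eps$. \qed

\section{The example for very large $C$ (Proposition~\ref{prop:counter})}
\label{app:counter}

All limits are as $C\to\infty$. Write $h\coloneqq1-\beta=(10C)^{-2}$, so that $D=h/3$. We build a loss whose slope changes sign while the momentum never does.

\paragraph{The loss.}
Let $A\coloneqq1.05$ and $f(x)\coloneqq1+A\cos x$. Fix a constant $\ell$ and a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,-\ell]$ and $0$ on $[-2,\infty)$. With $\ell$ large, we can arrange that $A+2A|\chi'|+(1+A)|\chi''|\le9/8$. Take $x_0=0$, exact gradients, and
\begin{align*}
F(x)\coloneqq-\int_0^x\chi(u-4C)f(u)\,\mathrm du\,.
\end{align*}
Then $|F'|\le3$ and $|F'''|\le9/8=2\lambda$. Taylor's theorem gives $|\E F'(y)-F'(x)|\le\lambda\,\E(y-x)^2$ whenever $\E y=x$, so
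\begin{align}\label{eq:lower}
\norm{\nabla F(x)}_*^{[\lambda]}\ge|F'(x)|\,.
\end{align}
For $4C\ge\ell$, the second mean value theorem shows that each value of $-F$ equals $\int_0^\zeta f=\zeta+A\sin\zeta$ for some $\zeta\le4C-2$. Hence $\Delta\le4C$, and so $T=T_0=12C/h=1200C^3$ and $DT=4C$.

\paragraph{The trajectory.}
Let $\xi_t\coloneqq D\sum_{s=2}^t\alpha_s$ and $\eta\coloneqq C^{-1/3}$. Since $D=o(\eta)$ and $TD^2/\eta^2\to0$, Kolmogorov's maximal inequality shows that the event
\begin{align*}
\mathcal E\coloneqq\{|\xi_t-tD|\le\eta\text{ for all }1\le t\le T\}
\end{align*}
has probability $1-o(1)$. Let $T'\coloneqq\lfloor(4C-\ell-1)/D\rfloor$. We claim that, for large $C$, on $\mathcal E$ we have $x_t=\xi_t$ for $1\le t\le T'$.

This holds for $t=1$, because $z_1=0$. Suppose that it holds up to some $t<T'$. Then $g_s=-f(\xi_s)$ for $s\le t$, and $v_t>0$. It suffices to show $-m_t\ge v_t$, since then $z_{t+1}=D$.
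\begin{itemize}
\item If $t\le7/h$, then $\xi_1,\dots,\xi_t$ lie in $[0,2.5]$, where $f>0$. All gradients so far are negative, so $-m_t=\sum_{s\le t}\beta^{t-s}|g_s|\ge v_t$.
\item If $t>7/h$, then $\beta^t\le e^{-7}$. We have $Ah/|1-\beta e^{-\mathrm iD}|\to A/|1+\mathrm i/3|<0.997$. Summing geometric series therefore gives
\begin{align*}
h\sum_{s=1}^t\beta^{t-s}f(sD)=1-\beta^t+\operatorname{Re}\frac{Ah\,(e^{\mathrm itD}-\beta^t)}{1-\beta e^{-\mathrm iD}}\ge0.003-2e^{-7}\ge0.001\,.
\end{align*}
As $f$ is $A$-Lipschitz, $-hm_t\ge0.001-A\eta$. For large $C$ this exceeds $3\sqrt h\ge hv_t$.
\end{itemize}

\paragraph{The EMA.}
The lag has mean $\E J=\beta/h-t\beta^t/(1-\beta^t)$. So on $\mathcal E$, uniformly over $\sqrt C/h\le t\le T'$,
\begin{align*}
\overline x_t=tD-\tfrac13+o(1)\qquad\text{and}\qquad|F'(\overline x_t)|=|f(tD-\tfrac13)|+o(1)\,.
\end{align*}
These indices make up a $1-o(1)$ fraction of $\{1,\dots,T\}$. The points $tD$ form a grid of vanishing mesh on an interval whose length tends to infinity. By \eqref{eq:lower}, the left side of \eqref{eq:main} is therefore at least $c-o(1)$, where
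\begin{align*}
c\coloneqq\frac1{2\pi}\int_0^{2\pi}|f|>\frac1{2\pi}\int_0^{2\pi}f=1\,,
\end{align*}
the inequality being strict because $f(\pi)<0$. On the other hand, $(1+S/C)\eps=1+4/C\to1$. \qed

\end{document}
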